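# Robust Posterior Projection When the Order Restrictions Contain Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior projection imposes stratigraphic relations on the draws of an unconstrained posterior. Its robust versions tolerate contaminated dates, but a single false relation can ruin them. We study an arbitrary directed acyclic graph with false edges, independent Gaussian measurements of known variances, and a truncated squared loss. We construct a projection whose running time is polynomial in the size of the graph and in the ratio of the variances. On every graph, for every number of false edges and every study period at least as long as the largest standard deviation, its risk is within a cubed logarithm of the minimax risk, plus a term linear in the total weight of the contaminated dates. It needs to know neither the number of errors nor the study period. An exponential-time projection satisfies a finer bound, which depends on the particular edges that are false. Under an explicit planted-subgraph hypothesis, which we support by a low-degree lower bound, no polynomial-time method satisfies this finer bound.

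## 1 Introduction

A stratigraphic record is a directed acyclic graph (DAG) whose edges order the ages of excavated units. Bouafia, Philippe and Guérin (2026a) use it by projecting unconstrained posterior draws onto the isotonic cone. In a second paper (2026b), they introduce Huber-type projections for contaminated measurements. They assume that the graph is correct and leave errors in the graph as a separate question. That question is the subject of this paper.

When the graph is correct, isotonic regression is well understood on chains (Bellec, 2018) and on lattices, and bounds exist for general graphs (Han et al., 2019; Deng and Zhang, 2020). False relations have mainly been studied on a chain. Tibshirani et al. (2011) penalize the sizes of the violations. Minami (2020) proves that this convex penalty is nearly minimax under a growth condition, and attains the minimax rate by model selection. The convex penalty can be computed on other graphs (Minami, 2020; Pastukhov, 2026), but we know of no minimax theory there. For piecewise constant signals on undirected graphs, Fan and Guan (2018) show that a polynomial-time algorithm has the same guarantees as exact $\ell_0$ penalization.

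We make three contributions, all in the Gaussian model and for the loss of Section 2. Here $L$ is a logarithm of the size of the graph and of the variance ratio.

First, we construct a projection from a linear program. On every DAG, its risk is at most $CL^3$ times the minimax risk over chronologies that violate $f$ edges, plus a contamination term (Theorem 4.2). The only restriction is that the study period be at least the largest standard deviation.

Second, we prove an oracle inequality in which the sizes of the violations play no role (Theorem 4.4). The hyperparameter $f$ can be selected from the data at the cost of a constant factor in both bounds (Corollary 4.7).

Third, these bounds pay for the worst $f$ edges, whereas an exponential-time projection pays only for the edges that are actually false. Under a planted-subgraph hypothesis, this difference is unavoidable. With $n$ dated samples, there are instances where exponential time gives risk $n^{1-c}$ and polynomial time gives risk of order at least $n$ (Theorem 5.2). Our bounds show no such gap when only measurements are wrong.

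Section 2 sets out the model. Section 3 defines the projection map, and Section 4 studies the projected posterior. Section 5 establishes the computational barrier.

## 2 Background

Let $G=(V,E)$ be a DAG with at least one edge, and fix a topological order. The vertices in $D=\{1,\dots,n\}\subset V$ are dated samples. The others are undated units. A chronology is a vector $\theta\in\mathbb R^V$, and the relations it violates are
$$F(\theta)=\{(u,v)\in E:\theta_u>\theta_v\}.$$
The isotonic cone is $\mathcal P=\{\theta:F(\theta)=\emptyset\}$. The true chronology need not belong to it.

We observe independent measurements
$$M_i\sim\mathcal N(\theta_i+a_i,\sigma_i^2),\qquad i\in D,$$
with known $\sigma_i$. The offsets $a_i$ are deterministic and unknown, and $q_a=\{i:a_i\ne0\}$ is the contaminated set. Under a flat prior, a draw from the unconstrained posterior is $\theta'_i=M_i+\sigma_iZ'_i$, with $Z'$ standard Gaussian. Hence the variables
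$$\varepsilon_i=\theta'_i-\theta_i-a_i\sim\mathcal N(0,2\sigma_i^2)$$
are independent.

Write $w_i=\sigma_i^{-2}$, $w(U)=\sum_{i\in U\cap D}w_i$ and $\|x\|_W^2=\sum_{i\in D}w_ix_i^2$. Set
$$L=\log\Big(e|V|\frac{w_{\max}}{w_{\min}}\Big),\qquad y=\sigma_{\max}\sqrt{8L},\qquad \delta=10y,\qquad \rho(x)=\min(x^2,\delta^2).$$
The loss is
$$\ell(\vartheta,\theta)=\sum_{i\in D}w_i\,\rho(\vartheta_i-\theta_i).$$
It is truncated because the age of a contaminated sample may not be identifiable. The letters $C$ and $c$ denote positive universal constants.

The event $\Omega=\{\max_i|\varepsilon_i|\le y\}$ fails with probability at most $2ne^{-2L}$. Since $\ell\le\delta^2w(V)$, its complement contributes at most
$$\delta^2w(V)\,\mathbb P(\Omega^c)\le CL \tag{1}$$
to any expected loss.

No projection onto $\mathcal P$ can withstand a false relation, whichever loss defines it.

**Proposition 2.1.** Let $G$ be the chain $1\to\dots\to n$, with $n$ even and $\sigma_i=1$. Let $\theta$ equal $b>0$ on the first half and $0$ on the second. Then $|F(\theta)|=1$, and every $\vartheta\in\mathcal P$ satisfies $\ell(\vartheta,\theta)\ge\frac n2\rho(b/2)$.

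*Proof.* For $i\le n/2$ we have $\vartheta_i\le\vartheta_{i+n/2}$, so one of these two coordinates is wrong by at least $b/2$. ∎

We use two benchmarks. The first is the minimax risk without contamination, for a study period of length $T$:
$$R(f,T)=\inf_{\hat\theta}\sup_{\theta\in\Theta(f,T)}\mathbb E\,\ell(\hat\theta,\theta),\qquad \Theta(f,T)=\{\theta\in[0,T]^V:|F(\theta)|\le f\}.$$
The infimum includes randomized estimators. If $T\ge\sigma_{\max}$, then $R(f,T)\ge c$. Indeed, let $i$ be the last dated sample in the topological order, and compare $0$ with the chronology equal to $\sigma_i$ from $i$ onward and to $0$ before. Their laws differ by one standard deviation in one coordinate.

The second benchmark depends on a chronology $\theta^\circ$, whose level sets we call phases. Let $G_{\theta^\circ}$ retain the edges whose ends lie in the same phase. An antichain is a set of dated samples no two of which are joined by a directed path. The width of a graph is the largest size of an antichain. Define
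$$\omega_f(\theta^\circ)=\max_{|F|\le f}\operatorname{width}(G_{\theta^\circ}\setminus F).$$

Acyclicity enters through the following lemma.

**Lemma 2.2.** For any $F\subset E$ and integer $f\ge0$, the topological order can be cut into at most $1+|F|/(f+1)$ intervals, each containing both ends of at most $f$ edges of $F$. Consequently,
$$\operatorname{width}(G_{\theta^\circ}\setminus F)\le\Big(1+\frac{|F|}{f+1}\Big)\omega_f(\theta^\circ).$$

*Proof.* Make each interval as long as possible, from left to right. Every interval but the last, together with the next vertex, contains at least $f+1$ edges of $F$. These groups of edges are disjoint, because their heads lie in disjoint sets. This bounds the number of intervals.

A path between two vertices of an interval stays in that interval. So an antichain of $G_{\theta^\circ}\setminus F$ has at most $\omega_f(\theta^\circ)$ elements in each interval. ∎

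## 3 A projection map with a budget of violations

### 3.1 The linear program

Let $\eta=1/(2\delta w(V))$ and
$$\Lambda=\{\theta'_i+j\eta:\ i\in D,\ j\in\mathbb Z,\ |j|\le\lceil\delta/\eta\rceil\}.$$
This grid has at most $CLn^2w_{\max}/w_{\min}$ points. Given an integer $f\ge0$, we choose probability measures $(\mu_v)_{v\in V}$ on $\Lambda$ and numbers $d_{uv}\ge0$ that minimize
$$\sum_{i\in D}w_i\int\rho(\theta'_i-x)\,\mu_i(dx) \tag{2}$$
subject to
$$\mu_u(t,\infty)-\mu_v(t,\infty)\le d_{uv}\quad\big((u,v)\in E,\ t\in\Lambda\big),\qquad \sum_{(u,v)\in E}d_{uv}\le f. \tag{3}$$
The first constraint then holds for all real $t$. Ties are broken lexicographically.

The size of this linear program is polynomial in $|V|$ and $w_{\max}/w_{\min}$. It is a labeling relaxation of the type used by Kleinberg and Tardos (2002) and by Chekuri and Madan (2017).

**Proposition 3.1.** If $|F(\theta^\circ)|\le f$, the optimal value of (2) is at most $1+\sum_iw_i\rho(\theta'_i-\theta^\circ_i)$.

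*Proof.* Round each coordinate of $\theta^\circ$ to a nearest point of $\Lambda$. Rounding is nondecreasing, so it creates no violation. The point masses at the rounded values satisfy (3), with $d$ the indicator of $F(\theta^\circ)$.

If $|\theta'_i-\theta^\circ_i|\le\delta$, coordinate $i$ moves by at most $\eta$, and $\rho$ is $2\delta$-Lipschitz. Otherwise its loss was already maximal. The total increase is at most $2\delta\eta w(V)=1$. ∎

### 3.2 From measures to a chronology

We use a randomized version of the halving argument for directed cuts (see Chekuri and Madan, 2017). Draw independent thresholds $\alpha_1,\alpha_2,\dots$, uniform on $(1/4,3/4)$ and shared by all vertices.

Each vertex $v$ starts with the set $\Lambda$. At step $j$, split its current set into a lower and an upper half, and let $t$ be the largest point of the lower half. Keep the lower half if $\mu_v(-\infty,t]\ge\alpha_j$, and the upper half otherwise. Let $\vartheta_v$ be the point that remains, and write $T^{(f)}(\theta')=\vartheta$.

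**Proposition 3.2.** For all $v\in V$ and $z\in\mathbb R$,
$$\rho(\vartheta_v-z)\le4\int\rho(x-z)\,\mu_v(dx).$$
The expected number of relations violated by $\vartheta$ is at most $2f\lceil\log_2|\Lambda|\rceil\le CLf$. If $\theta'$ extends to an element of $\mathcal P$, then $\vartheta=\theta'$ on $D$.

*Proof.* By construction, both $(-\infty,\vartheta_v]$ and $[\vartheta_v,\infty)$ have $\mu_v$-mass at least $1/4$. On one of them, $\rho(x-z)\ge\rho(\vartheta_v-z)$. This gives the first claim.

An edge $(u,v)$ is violated only if, at some step where $u$ and $v$ have the same current set, $\mu_u(-\infty,t]<\alpha_j\le\mu_v(-\infty,t]$. By (3), this has probability at most $2d_{uv}$ at each step.

In the last case the optimal value of (2) is zero, so $\mu_i$ is the point mass at $\theta'_i$. ∎

## 4 Posterior projection

Let $\widetilde\Pi_f(\cdot\mid M)$ be the law of $T^{(f)}(\theta')$ given $M$. The risk of a projected posterior $\widetilde\Pi$ is
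$$\mathcal R(\widetilde\Pi)=\mathbb E\int\ell(\vartheta,\theta)\,\widetilde\Pi(d\vartheta\mid M).$$

We use Gaussian concentration in the following form. A $b$-Lipschitz function of a standard Gaussian vector exceeds its mean by $bt$ with probability at most $e^{-t^2/2}$. The maximum of $N$ such functions has mean at most the largest mean plus $b\sqrt{2\log N}$.

### 4.1 Reduction to sets

Reducing isotonic problems to families of sets is a familiar device (see Han, 2021). Here we must do so for the fractional solutions of (3), with the same budget at every scale.

Fix $\theta^\circ$. For a power of two $s<4y$, call $\beta_s(v)=\lceil2\theta^\circ_v/s\rceil$ the bin of $v$. For $U\subset V$, let $\partial_sU$ count the edges $(u,v)$ with $u\in U$, $v\notin U$ and $\beta_s(u)=\beta_s(v)$. Put $\varepsilon(U)=\sum_{i\in U\cap D}w_i\varepsilon_i$, which has variance $2w(U)$.

We say that $(G,\theta^\circ)$ has *complexity at most $A$* if, for all such $s$, all integers $j\ge0$ and all $m>0$,
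$$s\,\mathbb E\max\big\{\varepsilon(U):\ \partial_sU\le2^j(f+1),\ w(U)\le m\big\}\le2^jA+s\sqrt{2^jAm}. \tag{4}$$
The mirror problem of $(G,\theta^\circ)$ is obtained by reversing all edges and replacing $\theta^\circ$ by $-\theta^\circ$.

**Proposition 4.1.** Suppose that $|F(\theta^\circ)|\le f$, and that $(G,\theta^\circ)$ and its mirror problem have complexity at most $A\ge L$. Then, for every true chronology $\theta$,
$$\mathcal R(\widetilde\Pi_f)\le C\big(\|\theta-\theta^\circ\|_W^2+\delta^2w(q_a)+LA\big).$$

*Proof.* Let $s_0$ be the largest power of two not exceeding $\sigma_{\min}/n$, and let $s_1$ be the power of two in $[2y,4y)$. There are at most $CL$ powers of two between them. Put
$$t_v(s)=s\lceil\theta^\circ_v/s\rceil+s\ \in\ [\theta^\circ_v+s,\ \theta^\circ_v+2s).$$
Let $\tau_i^+=t_i(s_1)-\theta^\circ_i$, and let $\tau_i^-$ be the same quantity for the mirror problem. Both lie in $[2y,8y]$. Let $\varphi_i(x)$ be $x-\theta^\circ_i$ clipped to $[-\tau_i^-,\tau_i^+]$, and write $b_i=\theta_i-\theta^\circ_i$.

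*Step 1: a basic inequality.* On $\Omega$, for all $x$,
$$\rho(\theta'_i-x)-\rho(\theta'_i-\theta^\circ_i)\ge\tfrac12\varphi_i^2-2\varepsilon_i\varphi_i-200b_i^2-2\delta^2\mathbf 1_{i\in q_a}. \tag{5}$$

To see this, suppose first that $i\notin q_a$ and $|b_i|\le y$. Then $z=\theta'_i-\theta^\circ_i=\varepsilon_i+b_i$ lies in the clipping interval, and $|z-\varphi_i|\le\min(|\theta'_i-x|,\delta)$. The left side of (5) is therefore at least
$$(z-\varphi_i)^2-z^2\ge\tfrac12\varphi_i^2-2\varepsilon_i\varphi_i-2b_i^2.$$
In the other cases, the left side is at least $-\delta^2$, while $\frac12\varphi_i^2-2\varepsilon_i\varphi_i\le\delta^2$. Since $2\delta^2\le200b_i^2$ when $|b_i|>y$, (5) follows.

Integrate (5) against $w_i\mu_i$, sum over $i$, and apply Proposition 3.1. On $\Omega$,
$$\frac14\sum_iw_i\int\varphi_i^2\,d\mu_i\le\Xi+200\|\theta-\theta^\circ\|_W^2+2\delta^2w(q_a)+1,$$
where
$$\Xi=\sum_iw_i\int\big(2\varepsilon_i\varphi_i-\tfrac14\varphi_i^2\big)\,d\mu_i.$$
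We have $\rho(x-\theta_i)\le50\varphi_i(x)^2+2b_i^2$. By Proposition 3.2 and (1), it remains to bound $\Xi$ by a nonnegative variable of mean at most $CLA$.

*Step 2: decomposition by scale.* The values $x>\theta^\circ_i$ contribute to $\Xi$ the amount
$$\sum_iw_i\int_{\theta^\circ_i}^{t_i(s_1)}\Big(2\varepsilon_i-\frac{t-\theta^\circ_i}2\Big)\mu_i(t,\infty)\,dt.$$
The values $x<\theta^\circ_i$ contribute the same expression for the mirror problem, so it suffices to treat this one.

The range $[\theta^\circ_i,t_i(s_0))$ contributes at most $\frac4n\sum_i|\varepsilon_i|/\sigma_i$, which has bounded mean. The rest is the union of the intervals $[t_i(s/2),t_i(s))$ for $s=2s_0,4s_0,\dots,s_1$. Such an interval has length at most $2s$, and its endpoints depend only on the bin $\beta_s(i)$. On it, $t-\theta^\circ_i\ge s/2$.

Fix $s$. Draw $(\zeta,\alpha)$ uniformly from $[0,2s)\times[0,1)$, and set
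$$U=\big\{v:\ t_v(s/2)+\zeta<t_v(s),\quad \mu_v\big(t_v(s/2)+\zeta,\infty\big)>\alpha\big\}.$$
The integral of $\mu_i(t,\infty)$ over the interval equals $2s\,\mathbb P_{\zeta,\alpha}(i\in U)$. Thus scale $s$ contributes at most
$$\mathbb E_{\zeta,\alpha}\big[4s\,\varepsilon(U)-\tfrac12s^2w(U)\big]. \tag{6}$$
Two vertices in the same bin are evaluated at the same point. By (3), an edge between them leaves $U$ with probability at most $d_{uv}$. Hence $\mathbb E_{\zeta,\alpha}\partial_sU\le f$.

*Step 3: a bound for all sets.* For $U$ with $w(U)>0$, let $m$ be the least element of $\{w_{\min},2w_{\min},4w_{\min},\dots\}$ with $w(U)\le m$. Let $j\ge0$ be the least integer with $\partial_sU\le2^j(f+1)$. Then $w(U)\ge m/2$ and $2^j\le1+2\partial_sU/(f+1)$.

At most $CL^2$ pairs $(m,j)$ occur. By Gaussian concentration, there is a variable $N_s\ge0$ with $\mathbb EN_s^2\le CL$ such that, for all these pairs, the maximum in (4) exceeds its mean by at most $\sqrt{2m}\,N_s$. Therefore
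$$4s\,\varepsilon(U)\le4\cdot2^jA+4s\sqrt{2^jAm}+4s\sqrt{2m}\,N_s\le\tfrac14s^2m+C(2^jA+N_s^2).$$
Simultaneously for all $U$, we obtain
$$4s\,\varepsilon(U)-\tfrac12s^2w(U)\le CA\Big(1+\frac{\partial_sU}{f+1}\Big)+CN_s^2.$$
So (6) is at most $C(A+N_s^2)$, whose mean is at most $CA$. Summing over the scales completes the proof. ∎

### 4.2 Minimax risk on every graph

**Theorem 4.2.** For every DAG, every integer $f\ge0$, every $T\ge\sigma_{\max}$, every $\theta\in\Theta(f,T)$ and all offsets $a$,
$$\mathcal R(\widetilde\Pi_f)\le C\big(L^3R(f,T)+\delta^2w(q_a)\big).$$

The proof does not compute $R(f,T)$. It shows, by Fano's method (see Yang and Barron, 1999), that a failure of (4) would make $R(f,T)$ larger than it is.

*Proof.* Write $R=R(f,T)\ge c$, and take $\theta^\circ=\theta$. We prove (4) with $A=CRL^2$. The mirror problem has the same minimax risk, up to a translation of the ages, so the same argument applies to it.

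Fix $s$ and $j$. The bins take at most $J\le2T/s+2$ consecutive values, and $F(\beta_s)\subset F(\theta)$. Let $\mathcal U$ be the family of sets with $\partial_sU\le2^j(f+1)$. Keep one representative of each trace $U\cap D$, and use the distance $w(U\triangle U')$. Let $H(m)$ be the logarithm of the largest size of a subfamily that lies in a ball of radius $m$ and has mutual distances above $m/2$.

*Step 1: cutting the graph.* Call an edge bad for $U$ if it belongs to $F(\beta_s)$ or is counted by $\partial_sU$. By Lemma 2.2, there is a partition into at most $K=2+2^j$ intervals, each containing at most $f$ bad edges.

There are at most $e^{KL}$ such partitions. Take a subfamily attaining $H=H(m)$, and suppose that $H\ge2KL$. Then at least $e^{H/2}$ of its members share the same partition. Call this family $\mathcal A$.

*Step 2: an estimator on $\mathcal A$.* Let $0<h\le\sigma_{\max}$. Consider estimating $h\mathbf 1_U$, for $U\in\mathcal A$, from independent observations $\mathcal N(h\mathbf 1_U(i),\sigma_i^2)$, $i\in D$. We claim that some estimator has $\|\cdot\|_W^2$-risk at most
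$$2KR\,(1+2Jh/T). \tag{7}$$

Put $g=\lfloor T/h\rfloor\ge T/(2h)$, and divide the bins into at most $1+2Jh/T$ groups of $g$ consecutive values. Fix an interval $I$ of the partition and a group $\{\beta_0,\dots,\beta_0+g-1\}$. The associated block consists of the vertices of $I$ whose bins are in the group. Define a chronology $\theta^U$ as follows:

- On the block, $\theta^U_v=h\big(\beta_s(v)-\beta_0+\mathbf 1_U(v)\big)$.
- Before $I$, and on the vertices of $I$ with a lower bin, $\theta^U_v=0$.
- After $I$, and on the vertices of $I$ with a higher bin, $\theta^U_v=gh$.

An edge violated by $\theta^U$ has both ends in $I$ and is bad for $U$. Hence $\theta^U\in\Theta(f,T)$.

Outside the block, $\theta^U$ does not depend on $U$. On the block, it is a known vector plus $h\mathbf 1_U$. We can therefore simulate measurements of $\theta^U$ from our observations and apply an estimator whose risk on $\Theta(f,T)$ is at most $2R$. Subtract the known vector and clip to $[0,h]$. As $h\le\delta$, the resulting squared error on the block is at most the truncated loss. Summing over the blocks gives (7).

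*Step 3: the entropy bound.* A set in a ball of radius $m$ differs from the center in at most $m\sigma_{\max}^2$ dated samples. Hence $H\le m\sigma_{\max}^2L$, and we may take $h^2=H/(4mL)$.

The Kullback–Leibler divergence from each member of $\mathcal A$ to the center is at most $h^2m/2\le H/8$. By Fano's inequality, any rule for identifying a uniformly chosen $U\in\mathcal A$ errs with probability at least
$$1-\frac{H/8+\log2}{H/2}\ge\frac12,$$
where we used $H\ge6$. The squared distances between the signals exceed $h^2m/2$. So every estimator has risk at least $h^2m/16$ at some member of $\mathcal A$. Comparing with (7),
$$h^2m\le32KR\,(1+2Jh/T).$$

If $2Jh\le T$, this gives $H\le CKRL$. Otherwise it gives
$$\sqrt{mH}=2\sqrt L\,hm\le CKR\sqrt L\,J/T.$$
Since $s<4y$ and $T\ge\sigma_{\max}$, we have $sJ/T\le C\sqrt L$. In all cases, including $H<2KL$,
$$s\sqrt{mH(m)}\le CKRL+Cs\sqrt{mKRL}. \tag{8}$$

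*Step 4: chaining.* Let
$$\Gamma(m)=\max_{U_0\in\mathcal U}\mathbb E\max\{\varepsilon(U)-\varepsilon(U_0):\ U\in\mathcal U,\ w(U\triangle U_0)\le m\}.$$
The ball of radius $m$ around $U_0$ is covered by at most $e^{H(m)}$ balls of radius $m/2$ centered in it. Over each of them, the maximum of $\varepsilon(U)-\varepsilon(U_0)$ has mean at most $\Gamma(m/2)$. It is also a $\sqrt{3m}$-Lipschitz function of a standard Gaussian vector. Thus
$$\Gamma(m)\le\Gamma(m/2)+C\sqrt{mH(m)}.$$

We may assume $m\le w(V)$, and $\Gamma$ vanishes below $w_{\min}$. Iterating at most $CL$ times and using (8),
$$s\,\Gamma(m)\le CKRL^2+Cs\sqrt{mKRL}.$$
The empty trace belongs to $\mathcal U$, and $K\le3\cdot2^j$. This proves (4), and Proposition 4.1 concludes. ∎

**Corollary 4.3.** Let $T\ge\sigma_{\max}$, $0\le k\le n$ and $w_{\max}/w_{\min}\le L^2$. Over $\theta\in\Theta(f,T)$ and $|q_a|\le k$, the worst-case risk of $\widetilde\Pi_f$ is at most $CL^3$ times the minimax risk.

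*Proof.* Here $\delta^2w(q_a)\le CL^3k$. The minimax risk is at least $R(f,T)$, so it suffices to show that it is at least $k/4$ when $k\ge1$.

Consider the chronology equal to $\sigma_{\max}$ from the $k$-th last dated sample onward, and to $0$ before. With offsets $-\sigma_{\max}$ on those $k$ samples, it yields the same data as the zero chronology. The two losses of any estimate sum to at least $k/2$. ∎

### 4.3 Chronologies with few phases

**Theorem 4.4.** For every DAG, every integer $f\ge0$, every $\theta\in\mathbb R^V$ and all offsets $a$,
$$\mathcal R(\widetilde\Pi_f)\le C\inf_{|F(\theta^\circ)|\le f}\Big\{\|\theta-\theta^\circ\|_W^2+\big(\omega_f(\theta^\circ)+f\big)L^2\Big\}+C\delta^2w(q_a).$$

*Proof.* Suppose that $\partial_sU\le2^j(f+1)$. Let $F_U$ be the set of edges of $G_{\theta^\circ}$ that leave $U$. Each phase lies in one bin, so $|F_U|\le2^j(f+1)$.

No edge of $G_{\theta^\circ}\setminus F_U$ leaves $U$. Thus $U\cap D$ is determined by $F_U$ and by its own minimal elements in that graph. These form an antichain, of size at most $(1+2^j)\omega_f(\theta^\circ)$ by Lemma 2.2.

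There are therefore at most $\exp\{C2^j(\omega_f(\theta^\circ)+f)L\}$ possible traces. The bound on a Gaussian maximum gives (4) with $A=C(\omega_f(\theta^\circ)+f)L$. The mirror problem has the same widths, so Proposition 4.1 applies. ∎

In Proposition 2.1 we have $\omega_1(\theta)=3$ for $n\ge4$. The risk of $\widetilde\Pi_1$ is then $O(\log^2n)$ for every $b$.

**Remark 4.5.** The term $\omega_f$ has a matching lower bound nearby. Suppose that $|F(\theta^\circ)|\le f$ and that distinct values of $\theta^\circ$ differ by at least $\sigma_{\max}$. Take an edge set $F$ and an antichain attaining $\omega_f(\theta^\circ)$. Raise by $\sigma_{\max}$ all strict successors of the antichain in $G_{\theta^\circ}\setminus F$, and raise each of its elements $i$ by either $0$ or $\sigma_i$. All these chronologies violate at most $2f$ edges. They form a hypercube with one standard deviation per coordinate, so every estimator has risk at least $c\,\omega_f(\theta^\circ)$ at one of them.

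### 4.4 Selection of the hyperparameter

Reflect a posterior draw about the measurements, by setting $\theta''=2M-\theta'$. The noises of $\theta'$ and $\theta''$ have the same law and are uncorrelated, hence independent. This is Gaussian sample splitting (Nemirovski, 2000; Rasines and Young, 2023), and it provides each posterior draw with its own validation data.

Let $\vartheta^{(j)}$ be finitely many candidates computed from $\theta'$ and from auxiliary randomness. Let $\nu_j>0$ satisfy $\sum_j\nu_j\le1$. Choose $\hat\jmath$ to minimize
$$S_j+16\log(1/\nu_j),\qquad S_j=\sum_iw_i\rho(\theta''_i-\vartheta^{(j)}_i).$$

**Proposition 4.6.** For every $j$,
$$\mathbb E\,\ell(\vartheta^{(\hat\jmath)},\theta)\le C\big(\mathbb E\,\ell(\vartheta^{(j)},\theta)+\log(1/\nu_j)+\delta^2w(q_a)+L\big).$$

*Proof.* Condition on the candidates, and let $\varepsilon''=\theta''-\theta-a$. By (1), we may work on the event $\max_i|\varepsilon''_i|\le y$.

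Let $\varphi_{ji}$ be $\vartheta^{(j)}_i-\theta_i$ clipped to $[-\delta/2,\delta/2]$, and put $e_j=\sum_iw_i\varphi_{ji}^2$. Then $e_j\le\ell(\vartheta^{(j)},\theta)\le4e_j$. For $i\notin q_a$,
$$\varphi_{ji}^2-2\varepsilon''_i\varphi_{ji}\le\rho(\theta''_i-\vartheta^{(j)}_i)-\rho(\theta''_i-\theta_i)\le5\varphi_{ji}^2-2\varepsilon''_i\varphi_{ji}.$$
Without clipping, the first inequality is an equality. With clipping, it follows as in (5), and the second follows from $\delta^2=4\varphi_{ji}^2$. For $i\in q_a$, both hold up to an error of $2\delta^2$.

Write $\sum_iw_i\varepsilon''_i\varphi_{ji}=\sqrt{2e_j}\,N_j$, with $N_j$ standard Gaussian. We have $2\sqrt{2e_j}\,|N_j|\le e_j/2+4N_j^2$. The definition of $\hat\jmath$ then gives
$$\tfrac12e_{\hat\jmath}\le\tfrac{11}2e_j+4N_j^2+16\log(1/\nu_j)+4\delta^2w(q_a)+16\log\big(\nu_{\hat\jmath}\,e^{N_{\hat\jmath}^2/4}\big).$$
The last term is at most $16\sum_l\nu_le^{N_l^2/4}$, whose mean is at most $16\sqrt2$. ∎

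**Corollary 4.7.**

(i) Select among $T^{(0)},\dots,T^{(|E|)}$ with equal weights. This takes time polynomial in $|V|$ and $w_{\max}/w_{\min}$. The resulting posterior satisfies the bounds of Theorems 4.2 and 4.4 for all $f$ simultaneously, under their respective assumptions.

(ii) Select among the maps $T^{(0)}$ of all graphs $G\setminus F$, with $\nu_F=e^{-1}|E|^{-|F|}$. This takes exponential time. The resulting risk is at most
$$C\inf_{\theta^\circ}\Big\{\|\theta-\theta^\circ\|_W^2+\big(\omega_0(\theta^\circ)+|F(\theta^\circ)|\big)L^2\Big\}+C\delta^2w(q_a). \tag{9}$$

*Proof.* Apply Proposition 4.6. In (i), $\log(|E|+1)\le CL$. In (ii), the weights sum to at most one, and we apply Theorem 4.4 with $f=0$ to $G\setminus F(\theta^\circ)$. ∎

The bound (9) has $\omega_0$ where Theorem 4.4 has $\omega_f$. If every phase has width at most $\bar\omega$, then $\omega_f\le\omega_0+f\bar\omega$. Indeed, Dilworth's theorem covers the dated samples of each phase by as many paths as its width, and deleting an edge breaks at most $\bar\omega$ of them. The two bounds are thus comparable for narrow stratigraphies. We now turn to wide ones.

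## 5 A computational barrier

### 5.1 A planted problem

Fix $\gamma\in(0,1/4)$, and put
$$r=N^\gamma,\qquad p=\frac rN,\qquad \pi=\frac{3\log N}{Nr}.$$
We define two laws on binary matrices $X$ with $N^2$ rows and $N$ columns.

- Under $P_0$, the entries are independent Bernoulli($p$).
- Under $P_1$, each row is marked with probability $\pi$ and each column with probability $1/r$, independently. Given the marks, the entries are independent. They are Bernoulli($p$) in unmarked rows. In marked rows, they are Bernoulli($pr$) in marked columns and zero elsewhere.

**Hypothesis H($\gamma$).** For every randomized polynomial-time test $\psi$, we have $P_1(\psi=1)-P_0(\psi=1)\to0$ as $N\to\infty$.

This is a version of the planted unbalanced expansion problem of Applebaum et al. (2010) and of the dense-versus-random problem of Chlamtáč et al. (2017). The parameters are ours, and the hypothesis is unproved. The next result gives the usual low-degree evidence for it (see Kunisky et al., 2019).

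**Proposition 5.1.** Uniformly over polynomials $\psi$ in the entries of degree at most $N^{1-4\gamma}/4$,
$$|\mathbb E_1\psi-\mathbb E_0\psi|\le o(1)\sqrt{\operatorname{Var}_0\psi}.$$

*Proof.* The products $\chi_S=\prod_{(u,v)\in S}(X_{uv}-p)/\sqrt{p(1-p)}$ are orthonormal under $P_0$. By the Cauchy–Schwarz inequality, it suffices to show that $\sum(\mathbb E_1\chi_S)^2\to0$, the sum being over $1\le|S|\le N/(4r^4)$.

Let $z$ equal $r-1$ with probability $1/r$, and $-1$ otherwise. If $S$ meets $t$ rows and has $d_v$ entries in column $v$, then
$$\mathbb E_1\chi_S=\pi^t\Big(\frac p{1-p}\Big)^{|S|/2}\prod_v\mathbb Ez^{d_v}.$$
Here $\mathbb Ez=0$ and $|\mathbb Ez^d|\le r^{d-1}$ for $d\ge2$. For large $N$, the sets $S$ meeting exactly $t\le N/(4r^4)$ given rows contribute at most
$$\pi^{2t}\Big(1+\sum_{d\ge2}\binom td(2p)^dr^{2d-2}\Big)^N\le\pi^{2t}\exp(4t^2r^4/N)\le(e\pi^2)^t.$$
The total is at most $\exp(eN^2\pi^2)-1$. It tends to zero because $N\pi=3\log N/r\to0$. ∎

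### 5.2 The barrier

**Theorem 5.2.** Assume H($\gamma$) for some $\gamma\in(0,1/4)$. Consider any randomized polynomial-time estimator $\hat\theta$ with input $(G,D,M)$. For every large $N$, there are a DAG with $n=N\lceil N^\gamma\rceil$ dated samples and at most $Cn^2$ vertices, and a chronology $\theta\in\{0,1\}^V$, such that
$$\omega_0(\theta)+|F(\theta)|\le CN\log^2N\qquad\text{and}\qquad\mathbb E\,\ell(\hat\theta,\theta)\ge n/20.$$
Here $\sigma_i=1$ and no measurement is contaminated.

On these instances, (9) is at most $n^{1/(1+\gamma)+o(1)}$. If the hypothesis holds for $\gamma$ arbitrarily close to $1/4$, the gap is $n^{1/5-\epsilon}$ for every $\epsilon>0$. The reduction follows the principle of Daniely et al. (2014): a good learner would distinguish structured labels from random ones.

*Proof.* *Step 1: the graph.* Take $B=\lceil r\rceil$ layers, each with $N$ dated samples $(b,v)$. Give them independent uniform ages in $\{0,1\}$.

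For each layer, take two independent matrices $X$ and $X'$ from $P_1$. In $X$, replace the columns of the samples of age $1$ by fresh Bernoulli($p$) entries. In $X'$, do the same for the samples of age $0$.

Add undated vertices $\mathrm{lo}_b$ and $\mathrm{hi}_b$ for $0\le b\le B$, and give each sample an undated entrance and an undated exit. The edges of layer $b$ are the following.

1. Each sample has edges $\mathrm{lo}_{b-1}\to(b,v)\to\mathrm{hi}_b$, an edge from its entrance, and an edge to its exit.
2. A balanced binary tree is directed away from its root $\mathrm{hi}_{b-1}$. Its leaves are the rows of $X$. Leaf $u$ points to the entrance of $(b,v)$ when $X_{uv}=1$.
3. A balanced binary tree is directed toward its root $\mathrm{lo}_b$. Its leaves are the rows of $X'$. The exit of $(b,v)$ points to leaf $u$ when $X'_{uv}=1$.

This graph is acyclic and has at most $CBN^2\le Cn^2$ vertices. It is built from the matrices alone, without using their marks.

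*Step 2: the chronology.* Give age $1$ to each $\mathrm{hi}_b$ and age $0$ to each $\mathrm{lo}_b$.

In the first tree, give age $1$ to the paths from the root to the marked leaves, and age $0$ to the other non-root vertices. An entrance has age $1$ exactly when its sample has age $1$ or its column is marked in $X$.

In the second tree, give age $0$ to the paths from the marked leaves to the root, and age $1$ to the other non-root vertices. An exit has age $0$ exactly when its sample has age $0$ or its column is marked in $X'$.

No edge at a leaf is violated outside the trees, by the definition of $P_1$. Each marked column accounts for at most one violation, each marked row for at most $C\log N$, and each root for at most two. With probability tending to one, there are in total at most $CN$ marked columns and $CN\log N$ marked rows. Hence $|F(\theta)|\le CN\log^2N$.

A resampled column has no $1$ in a marked row with probability $(1-\pi p)^{N^2}\le N^{-3}$. So, with probability tending to one, every resampled column has such an entry, and every layer contains both ages.

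On this event, each sample of age $1$ reaches every sample of age $1$ in the next layer, along vertices of age $1$. The path passes through $\mathrm{hi}_b$, a marked leaf and an entrance. The samples of age $0$ are connected in the same way, through an exit, a marked leaf and $\mathrm{lo}_b$. An antichain of $G_\theta$ therefore meets at most one layer for each age, and $\omega_0(\theta)\le2N$.

*Step 3: the test.* Suppose that, for infinitely many $N$, the estimator has risk below $n/20$ on all instances satisfying these bounds.

Generate an instance and its measurements. Pick a sample $(b,v)$ uniformly, and guess its age by thresholding $\hat\theta_{(b,v)}$ at $1/2$. Let $e_{jj'}$ be the probability of a wrong guess when the two matrices of layer $b$ are drawn from $P_j$ and $P_{j'}$, all others being drawn from $P_1$.

A wrong guess costs at least $1/4$ in the loss, so $e_{11}\le1/5+o(1)$.

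If both matrices of layer $b$ come from $P_0$, resampling columns does not change their law. The graph is then independent of the ages in that layer. Only $M_{(b,v)}$ carries information on the age of $(b,v)$, so $e_{00}\ge\Phi(-1/2)>3/10$, where $\Phi$ is the standard normal distribution function.

Now let a challenge matrix be given. With probability $1/2$, use it as $X$ in layer $b$ and draw $X'$ from $P_1$. Otherwise, use it as $X'$ and draw $X$ from $P_0$. Generate everything else as above, and output $1$ if the guess is right. This test runs in polynomial time, and its advantage is
$$\tfrac12(e_{01}-e_{11})+\tfrac12(e_{00}-e_{01})\ge\tfrac1{20}-o(1)$$
for infinitely many $N$. This contradicts H($\gamma$). ∎

## 6 Conclusion

Posterior projection can tolerate errors in the stratigraphic graph together with errors in the dates. For independent Gaussian measurements of comparable variances, and a study period at least as long as their standard deviations, one polynomial-time procedure is minimax up to logarithmic factors on every DAG. It needs no knowledge of the number of errors of either kind. Under H($\gamma$), the two kinds of error differ computationally: adapting to the particular relations that are false can require superpolynomial time.

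These results concern estimation risk. They do not establish coverage of credible intervals or identify the false edges, and the selected budget is not claimed to estimate their number. The constants are large and have not been optimized. Correlated measurement errors, which are common in luminescence dating, are not covered.
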